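# Worst-case KL exponents of nonconvex TV models for impulse noise removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kurdyka–Łojasiewicz (KL) exponent of reconstruction models that combine a concave data-fidelity term with isotropic total variation (TV). This exponent governs the rate proved by Li, Pan and Zeng for their inexact proximal majorization-minimization (MM) method. For the logarithmic, Geman, square-root, arctangent, SCAD and MCP fidelities, and $m\times n$ images with $m,n$ large, we show that the worst exponent at an isolated stationary point, over all linear operators and data, lies between $1-2^{-cmn}$ and $1-2^{-Cmn}$. The lower bound occurs at strict local minimizers, and for small regularization parameters the operator is a spatially varying local average. For salt-and-pepper denoising without blur, under explicit conditions on the fidelity and the regularization parameter, every exponent $1-1/d$ with $d\ge4$ even occurs on sufficiently large images. In both families, every run of the method from a nonempty open set converges at the exact order of the known sublinear bound.

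**Key words.** impulse noise; isotropic total variation; KL exponent; inexact proximal MM method; lower bound

## 1. Introduction

Recovering an image from an observation $b\in\mathbb R^{m\times n}$ damaged by blur and impulse noise is often formulated as

$$
\min_{x\in\mathbb R^{m\times n}}\ \Theta(x):=\sum_{\pi}\theta\big(|(\mathcal Ax-b)_\pi|\big)+\nu\sum_\pi\|\mathcal D_\pi x\|+\mathbb I_\Lambda(x). \tag{1.1}
$$

Here $\pi$ runs over the $N=mn$ pixels, $\mathcal A$ is a linear operator, $\nu>0$, and $\mathbb I_\Lambda$ is the indicator function of a box, possibly the whole space. The vectors $\mathcal D_{(i,j)}x=(x_{i+1,j}-x_{ij},\,x_{i,j+1}-x_{ij})$ are taken with Neumann or periodic boundary conditions. The second sum is the isotropic TV [15]; replacing the Euclidean norm by the $\ell_1$-norm gives the anisotropic TV.

Nonconvex choices of $\theta$ reduce the bias of the $\ell_1$ fidelity [8, 14, 20, 21]. Li, Pan and Zeng [12] treat the family $\mathscr L$ of concave functions that vanish at $0$, are nondecreasing on $\mathbb R_+$, and have a locally Lipschitz derivative on an open interval containing $\mathbb R_+$. Table 1 lists their examples.

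*Table 1. The fidelities of [12], normalized to vanish at $0$, with $\varepsilon>0$ and $0<q<1$.*

| | |
|---|---|
| $\theta_1(t)=t$ | $\theta_2(t)=\ln(1+t/\varepsilon)$ |
| $\theta_3(t)=t/(t+\varepsilon)$ | $\theta_4(t)=(1-e^{-\varepsilon t})/(1-e^{-\varepsilon})$ |
| $\theta_5(t)=(t+\varepsilon)^q-\varepsilon^q$ | $\theta_6(t)=\frac2{\sqrt3}\arctan\frac{1+2\varepsilon t}{\sqrt3}-\frac{\pi}{3\sqrt3}$ |

They prove convergence of an inexact proximal MM method (iPMM), whose inexactness criterion is related to that of [4]. If their potential function has KL exponent $\kappa$, the objective gap decays linearly for $\kappa\le1/2$ and as $O(k^{-1/(2\kappa-1)})$ otherwise [12, Section 4.1]. The exponent is not identified there, which leaves open whether the sublinear case occurs for (1.1).

Results for neighboring models suggest that it might not. Least squares with the SCAD or MCP penalty has exponent $1/2$ [13], as do many convex problems involving sums of Euclidean norms [19, 22]. Sharp exponents above $1/2$ have recently been found for matrix factorization [10] and deep matrix factorization [7], where the unknowns are multiplied together. For general polynomials, the exponent can be exponentially close to $1$ in the dimension, because one can impose a chain of equations $u_{l+1}=u_l^2$; see [6, 11]. Model (1.1) offers no direct way to write such an equation, since every argument of $\theta$ and of the norm is affine. We know of no earlier lower bound above $1/2$ for it.

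### 1.1. Main contribution

Let $\mathscr L_0$ consist of $\theta_2,\theta_3,\theta_6$, the function $\theta_5$ with $q=1/2$, and the members of $\mathscr L$ that are nonlinear and piecewise quadratic on $\mathbb R_+$ with finitely many pieces, such as SCAD and MCP.

**(i)** For each $\theta\in\mathscr L_0$, each $\nu>0$ and all large $m,n$, the worst KL exponent of (1.1) at an isolated stationary point lies between $1-2^{-cN}$ and $1-2^{-CN}$ (Corollary 5.2). The lower bound occurs at a strict local minimizer. For small $\nu$, each row of $\mathcal A$ is a probability vector supported in a window of fixed size. The main step is an exact cancellation between the fidelity and the norms, which creates a curved set of local minimizers.

**(ii)** Exponents arbitrarily close to $1$ occur without blur. Suppose that $\theta\in\mathscr L$ is analytic near $1/2$, $\theta''(1/2)<0$ and $15\theta'(1/2)\le\nu\le\theta'(0)/4$. Then every exponent $1-1/d$ with $d\ge4$ even occurs for $\mathcal A=\mathcal I$ and a large image with dense salt-and-pepper noise (Theorem 5.4). These conditions cover the fidelity and the values of $\nu$ in the deblurring experiments of [12].

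**(iii)** In these examples, with exponent $1-1/d$, every run of the iPMM from a nonempty open set has error of exact order $k^{-1/(d-2)}$ and objective gap of exact order $k^{-d/(d-2)}$ (Theorem 3.3). The sublinear rate of [12] therefore cannot be improved on (1.1) at these exponents, even if the subproblems are solved exactly.

Both isotropy and nonconvexity are needed: the anisotropic model always has exponent $0$, and the model with $\theta_1$ always has exponent $1/2$ (Proposition 2.2).

Section 2 gives the upper bounds, and Section 3 analyzes the iPMM near a flat minimizer. Section 4 constructs the curve of minimizers. Section 5 builds the deblurring and denoising instances, and Section 6 concludes.

## 2. Notation and preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ is the entrywise $\ell_1$-norm. We identify $\mathbb R^2$ with $\mathbb C$. Positive constants $c,C$ may change between lines, and $f\asymp g$ means $cg\le f\le Cg$. A rational function is called *regular* if it has no pole at $0$.

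### 2.1. Stationary points of problem (1.1)

Let $\widehat\Theta(\cdot\,;x)$ be the convex function obtained from $\Theta$ by replacing $\theta$, in the term for $\pi$, by its tangent at $|(\mathcal Ax-b)_\pi|$. For $x,x'$ in a bounded subset of $\Lambda$,

$$
\Theta(x')\le\widehat\Theta(x';x)\le\Theta(x')+C\|x'-x\|^2. \tag{2.1}
$$

By [12, Proposition 2.4 and Remark 3.1(c)], the limiting subdifferential $\partial\Theta(x)$ equals both the Fréchet subdifferential of $\Theta$ at $x$ and the convex subdifferential of $\widehat\Theta(\cdot\,;x)$ at $x$. A point $x$ is *stationary* if $0\in\partial\Theta(x)$.

### 2.2. Upper bounds on the KL exponent

The function $\Theta$ has *KL exponent* $\kappa\in[0,1)$ at $x^*$ if

$$
\operatorname{dist}(0,\partial\Theta(x))\ge c\,(\Theta(x)-\Theta(x^*))^\kappa
$$

for all $x\in\Lambda$ near $x^*$ with $\Theta(x)>\Theta(x^*)$. We write $\kappa(x^*)$ for the infimum of such exponents. For (1.1), the potential function of [12] is

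$$
\Xi(x,z,t)=\Theta(x)+\tfrac{\widehat\gamma}2\|x-z\|^2+t^2,\qquad\widehat\gamma>0.
$$

The following observation, a variant of a calculus rule in [13], lets us work with $\Theta$.

**Lemma 2.1.** *For $\kappa\in[1/2,1)$, the function $\Xi$ has KL exponent $\kappa$ at $(x^*,x^*,0)$ if and only if $\Theta$ has KL exponent $\kappa$ at $x^*$.*

*Proof.* The subgradients of $\Xi$ are $w=(v+\widehat\gamma(x-z),\widehat\gamma(z-x),2t)$ with $v\in\partial\Theta(x)$, and $\|w\|\asymp\|v\|+\|x-z\|+|t|$. Taking $z=x$ and $t=0$ proves necessity. Conversely, the inequality for $\Theta$ gives $\Xi-\Theta(x^*)\le C\|v\|^{1/\kappa}+C\|w\|^2\le C\|w\|^{1/\kappa}$ when $\|w\|\le1$. ∎

The next two propositions use standard arguments.

**Proposition 2.2.** *Let $\mathcal A,b,\nu,\Lambda$ be arbitrary, and let $x^*$ be stationary.*

*(i) With the anisotropic TV and any $\theta\in\mathscr L$, the objective has KL exponent $0$ at $x^*$.*

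*(ii) With the isotropic TV and $\theta=\theta_1$, it has KL exponent $1/2$ at $x^*$.*

*Proof.* (i) The signs of the residuals and differences, together with the active bounds, partition $\Lambda$ into finitely many relatively open polyhedra $F$. On $\overline F$, the objective is concave and coincides with a $C^1$ function. Let $v_F$ be the projection of the gradient of this function onto the direction space of $F$. Every subgradient at $x\in F$ has projection $v_F(x)$.

Only those $F$ with $x^*\in\overline F$ matter. If $v_F(x^*)=0$, concavity gives $\Theta\le\Theta(x^*)$ on $F$. Otherwise $\|v_F\|\ge c$ near $x^*$.

(ii) Write $\Theta(x)=\sum_j\|y_j\|+\mathbb I_\Lambda(x)$ with $y_j=B_jx-\beta_j$. Choose subgradients $p_j$ of these norms at $x^*$ such that $u=\sum_jB_j^*p_j$ satisfies $\langle u,x-x^*\rangle\ge0$ on $\Lambda$. For $x\in\Lambda$,

$$
\Theta(x)-\Theta(x^*)=\sum_j\big(\|y_j\|-\langle p_j,y_j\rangle\big)+\langle u,x-x^*\rangle .
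$$

The $j$th summand vanishes exactly on a set $R_j$, which is $\{0\}$ or a ray. On bounded sets it is at least $c\operatorname{dist}(y_j,R_j)^2$. Hoffman's bound [9] gives $\Theta(x)-\Theta(x^*)\ge c\operatorname{dist}(x,\arg\min\Theta)^2$ near $x^*$. By convexity, this implies the claim. ∎

**Proposition 2.3.** *For $\theta\in\mathscr L_0$, there is a constant $C$, depending only on $\theta$, such that $\kappa(x^*)\le1-2^{-CN}$ at every isolated stationary point of (1.1).*

*Proof.* The graph of $\theta'$ is semialgebraic. Hence

$$
Z=\{(\|x-x^*\|^2,\|v\|^2):v\in\partial\Theta(x)\}
$$

is the projection of a set described by polynomials of bounded degree in $O(N)$ variables. Eliminating $h$ existential variables from polynomials of degree at most $a\ge2$ yields polynomials of degree $a^{O(h)}$ [2, Chapter 14]. Thus $Z$ is described by finitely many nonzero polynomials of degree at most $\ell\le2^{CN}$.

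We may assume $\Lambda\ne\{x^*\}$. For small $u>0$, the number $\sigma(u)=\min\{w:(u,w)\in Z\}$ exists and is positive, since $\partial\Theta$ has closed graph and $x^*$ is isolated. The boundary point $(u,\sigma(u))$ is a zero of one of the describing polynomials $R$. After dividing $R$ by a power of its second variable, we have $R(\cdot,0)\not\equiv0$. If $\sigma(u)\le1$, then

$$
cu^\ell\le|R(u,0)-R(u,\sigma(u))|\le C\sigma(u).
$$

Consequently, $\|v\|\ge c\|x-x^*\|^\ell$ for $x$ near $x^*$ and $v\in\partial\Theta(x)$.

We next show that

$$
\Theta(x)-\Theta(x^*)\le2\|v\|\,\|x-x^*\| \tag{2.2}
$$

for $(x,v)$ in the graph of $\partial\Theta$ near $(x^*,0)$. Otherwise the subanalytic curve selection lemma [3] gives an analytic arc $(x(s),v(s))$ in that graph, starting at $(x^*,0)$ and violating (2.2) for $s>0$. Since $v(s)$ is a Fréchet subgradient, the Lipschitz function $\Theta(x(s))$ has derivative $\langle v(s),\dot x(s)\rangle$ almost everywhere. For small $s$, the norm $\|v(s)\|$ is nondecreasing and the length of $x([0,s])$ is at most $2\|x(s)-x^*\|$. Integration gives (2.2), a contradiction.

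The two estimates yield the exponent $\ell/(\ell+1)$. ∎

## 3. Convergence rate of the iPMM near flat minimizers

By (2.1), the backtracking loop of [12, Algorithm 3.1] accepts its first trial on (1.1). A *run* is therefore a sequence satisfying

$$
\Theta_k(x^{k+1})<\Theta(x^k),\qquad
\Theta_k(x^{k+1})-\min\Theta_k\le\frac{\mu_k}2\big(\Theta(x^k)-\Theta_k(x^{k+1})\big), \tag{3.1}
$$

where

$$
\Theta_k(x)=\widehat\Theta(x;x^k)+\tfrac12\langle x-x^k,\mathcal Q_k(x-x^k)\rangle .
$$

The choices $\underline\gamma\mathcal I\preceq\mathcal Q_k\preceq\varrho\overline\gamma\mathcal I$ and $\mu_k\in(0,\overline\mu]$ are arbitrary, with the constants $\underline\gamma,\overline\gamma,\varrho,\overline\mu$ fixed.

**Definition 3.1.** Let $d\ge4$ be even. A point $x^*\in\operatorname{int}\Lambda$ is a *minimizer of order $d$* if there are an injective affine map $X:\mathbb R\times\mathbb R^h\to\mathbb R^{m\times n}$, with $h\ge0$ and $X(0)=x^*$, and an affine projection $P$ onto its range $M$, such that the following hold.

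**(M.1)** $\Theta(x)\ge\Theta(Px)+c\|x-Px\|$ near $x^*$.

**(M.2)** The function $f(t,y)=\Theta(X(t,y))-\Theta(x^*)$ is analytic near $0$, with $\nabla f(0)=0$ and $\nabla^2_{yy}f(0)\succ0$. Moreover, $\phi(t):=f(t,y(t))\asymp t^d$, where $y(t)$ is the local minimizer of $f(t,\cdot)$ given by the implicit function theorem.

Let $t(x)$ be the first coordinate of $X^{-1}(Px)$, and put

$$
r(x)=\Theta(x)-\Theta(x^*),\qquad E(x)=r(x)-\phi(t(x)).
$$

Near $x^*$ we have $E\ge0$. Since $\phi$ is analytic, it is convex near $0$ and $|\phi'(t)|\asymp|t|^{d-1}$. With $u=y-y(t)$, Taylor's formula gives $f=\phi(t)+\langle u,H(t,u)u\rangle$, where $H$ is analytic and positive definite. Hence, locally,

$$
\|\nabla f(t,y)\|^2\asymp E(X(t,y))+t^{2d-2},\qquad r(x)\ge c\|x-x^*\|^d. \tag{3.2}
$$

The second estimate also uses (M.1).

**Lemma 3.2.** *A minimizer $x^*$ of order $d$ is a strict local minimizer and an isolated stationary point. Its smallest KL exponent is $1-1/d$.*

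*Proof.* Strict minimality follows from (3.2). Let $v\in\partial\Theta(x)$ with $x$ near $x^*$. By (2.1),

$$
\|v\|\,\|x-Px\|\ge\Theta(x)-\Theta(Px)-C\|x-Px\|^2.
$$

Thus (M.1) gives $\|v\|\ge c$ if $x\notin M$. If $x\in M$, then $\|v\|\ge c\|\nabla f\|\ge c\,r(x)^{1-1/d}$. This proves isolation and the upper bound on the exponent.

At $x=X(t,y(t))$, the smooth function $\Theta\circ P$ touches $\Theta$ from below. Its gradient is therefore a subgradient of $\Theta$, of norm $O(|t|^{d-1})$. Since $r(x)\asymp t^d$, no smaller exponent is possible. ∎

**Theorem 3.3.** *Let $x^*$ be a minimizer of order $d$. There is an open set $U$, with $x^*$ in its closure, such that every run starting in $U$ satisfies, as $k\to\infty$,*

$$
\|x^k-x^*\|\asymp k^{-1/(d-2)},\qquad \Theta(x^k)-\Theta(x^*)\asymp k^{-d/(d-2)}.
$$

*Proof.* For small $\delta>0$, let $V$ be the set of points in the open $\delta$-ball about $x^*$ at which $\Theta$ is below its minimum on the boundary sphere. On the segment $[x^k,x^{k+1}]$, convexity gives $\Theta\le\Theta_k\le\Theta(x^k)$. Hence a run cannot leave $V$.

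Write $r_k,E_k,t_k$ for the values at $x^k\in V$, and put $s_k=\|x^{k+1}-x^k\|$. From (2.1) and (3.1),

$$
r_k-r_{k+1}\ge\frac{\underline\gamma}2s_k^2+\frac{2}{2+\overline\mu}\big(\Theta(x^k)-\min\Theta_k\big).
$$

Let $Px^k=X(w)$, and evaluate $\Theta_k$ at $X(w-\tau\nabla f(w))$ for a small fixed $\tau>0$. Using (2.1), we obtain

$$
\Theta(x^k)-\min\Theta_k\ge\Theta(x^k)-\Theta(Px^k)-C\|x^k-Px^k\|^2+\frac\tau4\|\nabla f(w)\|^2 .
$$

By (M.1) and (3.2), there is thus $c_1\in(0,1)$, independent of small $\delta$, with

$$
r_k-r_{k+1}\ge c_1\big(s_k^2+E_k+t_k^{2d-2}\big). \tag{3.3}
$$

In particular, $r_k-r_{k+1}\ge c\,r_k^{2-2/d}$. This standard recursion (cf. [1]) gives $r_k=O(k^{-d/(d-2)})$, and (3.2) gives the upper bound on the error.

For the lower bounds, convexity of $\phi$ gives $\phi(t_k)-\phi(t_{k+1})\le C_1|t_k|^{d-1}s_k$. Combining this with (3.3) and Young's inequality yields

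$$
E_{k+1}+\frac{c_1}2s_k^2\le(1-c_1)E_k+\frac{C_1^2}{2c_1}t_k^{2d-2}. \tag{3.4}
$$

Set $K=C_1^2/c_1^2$ and

$$
U=\{x\in V:E(x)<Kt(x)^{2d-2}\}.
$$

This open set contains $X(t,y(t))$ for small $t\ne0$, and it contains no stationary point. If $x^k\in U$, the right side of (3.4) is at most $(1-c_1/2)Kt_k^{2d-2}$. It follows that

$$
t_{k+1}=t_k\big(1+O(t_k^{d-2})\big),
$$

and then that $x^{k+1}\in U$, provided $\delta$ is small. By induction, $t_{k+1}^{2-d}\le t_k^{2-d}+C$ for all $k$. Thus $|t_k|\ge ck^{-1/(d-2)}$. Both lower bounds follow from $\|x^k-x^*\|\ge c|t_k|$ and $r_k\ge\phi(t_k)$. ∎

For $\kappa=1-1/d$ we have $d/(d-2)=1/(2\kappa-1)$. By Lemma 2.1, Theorem 3.3 therefore matches the bound of [12].

## 4. Construction of a curve of minimizers

Fix $\theta\in\mathscr L_0$. Call $\lambda>0$ *admissible* if $\theta$ is analytic near $\lambda$ and $\theta'(\lambda)<\theta'(0)$. For $k\in\{-1,0,1\}$ and real $s$, define

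$$
\omega_k(s)=1-ks+\mathrm is,\qquad q_k=|\omega_k|^2,\qquad z_k=\omega_k^2/q_k .
$$

Then $|z_k|=1$ and $z_k(0)=1$. For a real function $\lambda$ and a product $\zeta$ of the $z_k$, put

$$
B_\lambda(s,t)=\theta(\lambda(s))+\theta'(\lambda(s))\big(\lambda(t)-\lambda(s)\big)-\theta(\lambda(t)),
$$

$$
\Delta_\zeta(s,t)=1-\operatorname{Re}\big(\overline{\zeta(s)}\zeta(t)\big).
$$

These measure the linearization errors of the fidelity and of the Euclidean norm. We first make them cancel exactly.

**Lemma 4.1.** *There are finitely many regular real rational functions $\lambda_i,\rho_j$, and products $\zeta_j$ of the $z_k$, such that near $(0,0)$,*

$$
\sum_iB_{\lambda_i}(s,t)=\sum_j\rho_j(t)\Delta_{\zeta_j}(s,t). \tag{4.1}
$$

*Moreover, each $\lambda_i(0)$ is admissible, each $\rho_j(0)$ is positive, $\sum_i\theta\circ\lambda_i$ is rational near $0$, and $z_1,z_{-1}$ are among the $\zeta_j$.*

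*Proof.* In each case below, admissibility and rationality are immediate from the formulas.

**Piecewise quadratic $\theta$.** Choose $\lambda_0>0$ near which $\theta''=-\alpha<0$. For each $z\in\{z_1,z_{-1}\}$, use the two functions $\lambda_0-1+\operatorname{Re}z$ and $\lambda_0+\operatorname{Im}z$. Their $B$-terms sum to $\frac\alpha2|z(s)-z(t)|^2=\alpha\Delta_z(s,t)$.

**The function $\theta_6$.** For each $z\in\{z_1,z_{-1}\}$, let

$$
w=\frac{1+\operatorname{Im}z}{\operatorname{Re}z}=\tan\Big(\frac\pi4+\frac{\arg z}2\Big),
$$

and use $\lambda=(\sqrt3\,w^{\pm1}-1)/(2\varepsilon)$. The two values of $\theta_6$ have constant sum, and their $B$-terms sum to

$$
\frac2{\sqrt3}\,\frac{(w(s)-w(t))^2}{w(t)(1+w(s)^2)}=\frac{1+w(t)^2}{\sqrt3\,w(t)}\,\Delta_z(s,t).
$$

**A reduction to $t=0$.** In the remaining cases there is a product $W$ of the $q_k$, of degree $h+2$, with the following property. As functions of $s$, the left side of (4.1) and all $\Delta_{\zeta_j}$ are polynomials of degree at most $h+2$ divided by $W$. They vanish doubly at $s=t$. Multiplication by $W(s)/(2(s-t)^2)$ therefore turns them into polynomials of degree at most $h$, whose coefficients are regular rational functions of $t$.

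It suffices to verify two facts at $t=0$: the $\Delta_{\zeta_j}$ span a space of dimension $h+1$, and (4.1) holds with positive coefficients. Indeed, we may then freeze the coefficients outside a basis and solve for the others by Cramer's rule.

**The functions $\theta_2$ and $\theta_5$ with $q=1/2$.** Let $w$ range over $q_1/q_0$ and $q_{-1}/q_0$. For $\theta_2$, use $\lambda=2\varepsilon w^{\pm1}-\varepsilon$. For $\theta_5$, use $\lambda=4\varepsilon w^2-\varepsilon$. The contribution of $w$ to the left side of (4.1) is, respectively,

$$
\frac{(w(s)-w(t))^2}{w(s)w(t)}\qquad\text{or}\qquad\sqrt\varepsilon\,\frac{(w(s)-w(t))^2}{w(s)}.
$$

Take $W=q_{-1}q_0q_1$ and $G_\zeta=W(s)\Delta_\zeta(s,0)/(2s^2)$. Expansion gives

$$
\begin{aligned}
G_{z_{\pm1}}&=1\pm2s+3s^2\pm2s^3+2s^4,& G_{z_1z_{-1}}&=4+4s^2,\\
G_{z_0z_{\pm1}}&=4\pm4s+s^2\mp6s^3+2s^4,& G_{z_{-1}z_0z_1}&=9-12s^2+4s^4.
\end{aligned}
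$$

Separating even and odd parts shows that these six polynomials span all polynomials of degree at most $4$. At $t=0$, the transformed left side is a positive multiple of $G:=G_{z_0z_1}+G_{z_0z_{-1}}=8+2s^2+4s^4$. The identity

$$
6G=G_{z_0z_1}+G_{z_0z_{-1}}+3G_{z_1}+3G_{z_{-1}}+4G_{z_1z_{-1}}+2G_{z_{-1}z_0z_1}
$$

provides the positive coefficients.

**The function $\theta_3$.** Take $W=(q_1q_{-1})^2$ and the seven products

$$
z_1,\quad z_{-1},\quad z_1z_{-1},\quad z_1^2,\quad z_1^2z_{-1},\quad z_{-1}^2,\quad z_1z_{-1}^2 .
$$

The functions $\Delta_\zeta(\cdot,0)=1-(\zeta+\zeta^{-1})/2$ are linearly independent over $\mathbb R$. To see this, note that $z_{-1}=1+\mathrm i$ at the complex pole of $z_1$, and $z_1=1-\mathrm i$ at the pole of $z_{-1}$. Both values are nonreal, so the double poles force the last four coefficients in a real linear relation to vanish. The simple poles then force the first three to vanish.

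The sum of the seven functions is $R/W$, where $R$ is nonnegative on $\mathbb R$, has degree at most $8$, and vanishes at $0$. Write $R=R_1^2+R_2^2$ with $\deg R_i\le4$, and set

$$
w_i=1+\frac{R_i}{q_1q_{-1}},\qquad\lambda_i=\frac{2\varepsilon}{w_i}-\varepsilon .
$$

Then $w_i(0)=1$ and $B_{\lambda_i}=(w_i(s)-w_i(t))^2/(2w_i(t))$. At $t=0$, (4.1) holds with all seven coefficients equal to $1/2$. ∎

Identity (4.1) produces a curve of critical points. Splitting two of the norms will turn these into minimizers.

**Proposition 4.2.** *There are $p\ge3$ and a function*

$$
g(y)=\sum_{i=1}^p\theta(\widehat\lambda_i(y))+\sum_j|v_j(y)|+\widehat\ell(y),\qquad y\in\mathbb R^p, \tag{4.2}
$$

*with the following properties. The maps $\widehat\lambda_i,\widehat\ell:\mathbb R^p\to\mathbb R$ and $v_j:\mathbb R^p\to\mathbb C$ are affine, each $\widehat\lambda_i(0)$ is admissible, and $v_j(0)\ne0$. Near $0$,*

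$$
g(y)\asymp\sum_{k=2}^p\big(y_k-\eta_k(y_1)\big)^2, \tag{4.3}
$$

*where the $\eta_k$ are analytic, vanish at $0$, and $\eta_2(u)=u^2+O(u^3)$.*

*Proof.* Take the functions of Lemma 4.1 and put $\ell=-\sum_i\theta\circ\lambda_i-\sum_j\rho_j$. Choose a polynomial $Q$ with $Q(0)=1$ and an integer $p\ge3$ such that

$$
\mathcal P=\{R/Q:\deg R\le p\}
$$

contains $1$, $\ell$, all $\lambda_i$, and the real and imaginary parts of all $\rho_j\zeta_j$. We also take $p$ to be at least the number of the $\lambda_i$.

Let $\Gamma(t)=(t,t^2,\dots,t^p)/Q(t)$. Its coordinates, together with $1$, form a basis of $\mathcal P$. Thus each $a\in\mathcal P+\mathrm i\mathcal P$ equals $\widehat a\circ\Gamma$ for a unique affine map $\widehat a$. Define

$$
g_0=\sum_i\theta\circ\widehat\lambda_i+\sum_j\big|\widehat{\rho_j\zeta_j}\big|+\widehat\ell .
$$

Then $g_0\circ\Gamma=0$ near $0$. Differentiating each term and using the definition of $\ell$ gives

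$$
\langle\nabla g_0(\Gamma(s)),\Gamma(t)-\Gamma(s)\rangle=\sum_iB_{\lambda_i}(s,t)-\sum_j\rho_j(t)\Delta_{\zeta_j}(s,t)=0 .
$$

For fixed $s$, the vectors $\Gamma(t)-\Gamma(s)$ span $\mathbb R^p$. Hence $\nabla g_0$ also vanishes along $\Gamma$.

For each $k\in\{1,-1\}$, consider the term $|v|$ of $g_0$ with $v=\widehat{\rho z_k}$. For $1\le l\le p-2$, let $w_{k,l}$ be the linear map associated with $t^l\omega_k^2/Q$. Replace $|v|$ by

$$
\frac1{2(p-2)}\sum_{l=1}^{p-2}\big(|v+Kw_{k,l}|+|v-Kw_{k,l}|\big),
$$

and call the resulting function $g$.

At $\Gamma(t)$ with $t$ small, $v\pm Kw_{k,l}$ are positive multiples of $z_k(t)$. The replacement therefore changes neither the value nor the gradient along $\Gamma$. At the origin, it adds to the Hessian the quadratic form

$$
\frac{K^2}{(p-2)\rho(0)}\sum_l(\operatorname{Im}w_{k,l})^2,\qquad\operatorname{Im}w_{k,l}(y)=2(y_{l+1}-ky_{l+2}).
$$

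For $k=\pm1$ together, these linear forms span $y_2,\dots,y_p$. For large $K$, the Hessian of $g$ at $0$ is thus positive definite in these variables.

Near $0$, the curve $\Gamma$ is a graph $y_k=\eta_k(y_1)$ with $\eta_2(u)=u^2+O(u^3)$. Taylor's formula now gives (4.3). Finally, adding constant $\theta$-terms and subtracting them from $\widehat\ell$ makes their number exactly $p$. ∎

We can now use the classical chain of squarings (cf. [11]).

**Corollary 4.3.** *For $L\ge1$, $y^1,\dots,y^L\in\mathbb R^p$ and $y_1^{L+1}:=0$, let*

$$
f=\sum_{l=1}^Lf_l,\qquad f_l=g(y^l)+\big|1+\mathrm i(y_1^{l+1}-y_2^l)\big|-1 .
$$

*Then $f$ has the properties in (M.2), with $t=y_1^1$ and $d=2^{L+1}$.*

*Proof.* Let $u$ collect the quantities $y_k^l-\eta_k(y_1^l)$ for $k\ge2$, $l\le L$, and $y_1^{l+1}-y_2^l$ for $l<L$. The change of variables to $(t,u)$ is triangular, analytic and locally invertible. By (4.3), $f\asymp\|u\|^2+(y_2^L)^2$. Moreover, $y_2^L=\eta_2^{\circ L}(t)+O(\|u\|)$, where the $L$-fold composition $\eta_2^{\circ L}$ has leading term $t^{2^L}$. Hence $f\asymp\|u\|^2+t^{2^{L+1}}$, which implies the assertion. ∎

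## 5. Applications to image reconstruction

We call the term $\|\mathcal D_\pi x\|$ a *cell*. A *pair with corner $(i,j)$* consists of the pixels $(i+1,j)$ and $(i,j+1)$. On a background of constant value $t$, a pair with values $a,a'$ contributes

$$
\sqrt{(a-t)^2+(a'-t)^2}+(1+\sqrt2)\big(|a-t|+|a'-t|\big) \tag{5.1}
$$

to the TV. An isolated pixel of value $a$ contributes $(2+\sqrt2)|a-t|$.

### 5.1. Gray image deblurring

An operator is a *local average of radius $R$* if each row is a probability vector supported within $\ell_\infty$-distance $R$ of its pixel.

**Theorem 5.1.** *For each $\theta\in\mathscr L_0$ there are an integer $T$ and $\nu_0>0$ with the following property. For all $m,n\ge T$ and $\nu\in(0,\nu_0]$, there are a local average $\mathcal A$ of radius $2T$, an observation $b$ and an image $x^*$ that is a minimizer of order*

$$
d=2^{L+1},\qquad L=\lfloor m/T\rfloor\lfloor n/T\rfloor,
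$$

*of (1.1), for every box $\Lambda$ containing $x^*$ in its interior.*

*Proof.* **The images.** Number $L$ disjoint $T\times T$ tiles in snake order, so that consecutive tiles are adjacent. Write the function $f_l$ of Corollary 4.3 in the form (4.2), with one additional norm. Multiplying each $v_j$ by a constant of modulus one, we may assume that its real and imaginary parts are positive at $0$.

Define an image $Y(y)$, affine in $y=(y^1,\dots,y^L)$, by placing the following objects in tile $l$ on a zero background:

- a pair with values $\operatorname{Re}v_j,\operatorname{Im}v_j$ for each norm in $f_l$;
- a *reading pixel* of value $1+y_k^l$ and a *twin pixel* of value $1-y_k^l$, for each $k\le p$;
- one correcting pixel of value $a^l(y)$.

We fix $T$, depending only on $\theta$, so that the objects can be at distance at least $4$ from one another and from the tile boundary. By (5.1), near $y=0$ the TV in tile $l$ equals $\sum_j|v_j|+(2+\sqrt2)|a^l|$ plus an affine function. Choose the affine function $a^l$, with $a^l(0)=1$, so that this TV equals $\sum_j|v_j|+\widehat\ell$ up to a constant. All entries in tile $l$ depend only on $y^l$ and $y_1^{l+1}$.

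Set $X=Y/\nu$, $x^*=X(0)$, and let $M$ be the range of $X$. Let $Px$ be the unique image in $M$ that agrees with $x$ on the set $\mathcal R$ of reading pixels. Write $e=x-Px$, so that $e=0$ on $\mathcal R$.

**The operator.** On $M$, any linear function of the $y_k^l$ is, up to a constant, a nonnegative combination of the corresponding reading and twin pixels. We use this to define the rows of $\mathcal A$.

The row of a twin pixel averages it with its reading pixel. For any other $\pi\notin\mathcal R$ in tile $l$, add to $x_\pi$ a nonnegative combination of reading and twin pixels of tiles $l,l+1$ so that the sum is constant on $M$, and divide by the total weight. Background pixels, including those outside the tiles, receive identity rows.

All these rows are constant on $M$, and we take $b_\pi$ to be that constant. Their residuals at $x$ are then $(\mathcal Ae)_\pi$. Their weights can be taken from a finite set independent of $\nu$ and $L$. Recovering $e$ first at the twin pixels and then elsewhere gives

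$$
\|e\|_1\le C_0\sum_{\pi\notin\mathcal R}|(\mathcal Ae)_\pi|, \tag{5.2}
$$

with $C_0$ depending only on $\theta$.

Now consider the $k$th reading pixel $\pi$ of tile $l$. Up to a constant, $\widehat\lambda_k(y^l)$ is a nonnegative combination of the reading and twin pixels of $X(y)$ in that tile, with total weight at most $C\nu$. For small $\nu$, complete these weights to a probability vector by putting the remainder on a background pixel of the same tile. Use distinct background pixels for distinct rows. Choose $b_\pi$ so that the residual at $X(y)$ is $\widehat\lambda_k(y^l)$. Since background pixels have identity rows,

$$
\sum_{\pi\in\mathcal R}|(\mathcal Ae)_\pi|\le\sum_{\pi\notin\mathcal R}|(\mathcal Ae)_\pi|+C\nu\|e\|_1 . \tag{5.3}
$$

**Verification.** By construction, $\Theta\circ X$ equals $f$ up to a constant near $0$. Thus Corollary 4.3 gives (M.2).

By admissibility, we can fix $\theta'(0)>\beta_1>\beta_2>\max_k\theta'(\widehat\lambda_k(0))$. For $x$ near $x^*$, (5.2) and (5.3) give

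$$
\begin{aligned}
\Theta(x)-\Theta(Px)&\ge\beta_1\sum_{\pi\notin\mathcal R}|(\mathcal Ae)_\pi|-\beta_2\sum_{\pi\in\mathcal R}|(\mathcal Ae)_\pi|-4\nu\|e\|_1\\
&\ge\Big(\frac{\beta_1-\beta_2}{C_0}-C\nu\Big)\|e\|_1 .
\end{aligned}
$$

All constants here depend only on $\theta$. Hence (M.1) holds for $\nu\le\nu_0$. ∎

**Corollary 5.2.** *Fix $\theta\in\mathscr L_0$ and $\nu>0$. Let $\kappa_{m,n}$ be the supremum of $\kappa(x^*)$ over all linear $\mathcal A$, all $b,\Lambda$, and all isolated stationary points $x^*$. There are $c,C>0$, depending only on $\theta$, such that for $m,n\ge T$,*

$$
1-2^{-cmn}\le\kappa_{m,n}\le1-2^{-Cmn}.
$$

*Proof.* The upper bound is Proposition 2.3. For $\nu\le\nu_0$, the lower bound follows from Theorem 5.1, Lemma 3.2 and $L\ge mn/(4T^2)$. For larger $\nu$, take the instance for $\nu_0$, multiply $\mathcal A$ by $\nu/\nu_0$, and divide $x^*$ and $\Lambda$ by the same factor. ∎

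With a sufficiently small box, the point $x^*$ of Theorem 5.1 is the unique global minimizer.

### 5.2. Salt-and-pepper denoising

Without an operator to design, we cancel finitely many Taylor coefficients instead. Let $C_k$ be the Gegenbauer polynomials defined by $(1-2\xi s+s^2)^{-3/2}=\sum_kC_k(\xi)s^k$, and put

$$
J_k(\rho,\xi)=(1-\xi^2)\rho^{-2k-1}C_{2k}(\xi).
$$

Every cell in (1.1) has the same weight, so we need an equal-weight representation, in the spirit of the averaging sets of [16].

**Lemma 5.3.** *Let $\tau=(\tau_0,\dots,\tau_h)$ with $\tau_0>0$, let $\rho_0>0$, and write $J=(J_0,\dots,J_h)$. For every sufficiently large integer $N$, there are $S\le2\rho_0\tau_0N$ points $(\rho_j,\xi_j)\in\Omega:=(0,\rho_0)\times(0,0.45)$, repetitions allowed, such that $N>4S$ and*

$$
\sum_{j=1}^SJ(\rho_j,\xi_j)=(N-4S)\tau .
$$

*Proof.* Each $C_{2k}$ with $k\ge1$ changes sign on $(0,0.45)$. Indeed, $C_2$ has zeros $\pm1/\sqrt5$. The zeros of orthogonal polynomials are simple, and between two zeros of one of them lies a zero of each one of higher degree [17, Section 3.3]. Finally, $C_{2k}$ is even.

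Put $\widetilde J=J+4\tau$. Let $u\ne0$, and let $k$ be the last index with $u_k\neq0$. As $\rho\to0$,

$$
\rho^{2k+1}\langle u,\widetilde J(\rho,\xi)\rangle\longrightarrow u_k(1-\xi^2)C_{2k}(\xi).
$$

This has two consequences. First, $\langle u,\widetilde J\rangle\ge0$ on $\Omega$ only if $k=0$ and $u_0>0$. By separation, $\tau$ lies in the interior of the convex cone generated by $\widetilde J(\Omega)$.

Second, $\langle u,\widetilde J\rangle$ is never constant. The partial derivatives of $\widetilde J$ at points of $\Omega$ therefore span $\mathbb R^{h+1}$. By the inverse function theorem, the sums of $h+1$ values of $\widetilde J$ cover a neighborhood of some vector $\sigma$.

For small $\alpha>0$, write $\tau-\alpha\sigma=\sum_iw_i\widetilde J^{\,i}$, a finite sum with $w_i\ge0$ and $\widetilde J^{\,i}\in\widetilde J(\Omega)$. Then

$$
N\tau-\sum_i\lfloor Nw_i\rfloor\widetilde J^{\,i}=\lfloor N\alpha\rfloor\big(\sigma+O(1/N)\big).
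$$

Thus $N\tau$ is a sum of values of $\widetilde J$ for all large $N$, which is the required identity. Its first coordinate gives both bounds on $S$, since $J_0>1/(2\rho_0)$ on $\Omega$. ∎

**Theorem 5.4.** *Let $\theta\in\mathscr L$ be analytic near $1/2$, with*

$$
\theta''(1/2)<0,\qquad15\,\theta'(1/2)\le\nu\le\theta'(0)/4 .
$$

*For every even $d\ge4$ and all sufficiently large even $n$, there is $b\in[0,1]^{n\times n}$ such that (1.1), with $\mathcal A=\mathcal I$ and $\Lambda=[0,1]^{n\times n}$, has a minimizer $x^*$ of order $d$. Moreover, $b_\pi\in\{0,1,x^*_\pi\}$ for every $\pi$.*

*Proof.* **The instance.** Let $\tau$ list the Taylor coefficients of $1,t^2,\dots,t^{d-2}$ in

$$
\frac1{2\sqrt2\,\nu}\Big(t^{d-2}-\frac{\theta''(\frac12+t)+\theta''(\frac12-t)}2\Big).
$$

Then $\tau_0>0$. Apply Lemma 5.3 with $N=n^2$, $\rho_0\le1/4$ and $2\rho_0\tau_0\le10^{-3}$. The image has room for $S$ disjoint $15\times15$ tiles. Label the rows of each tile by $-7,\dots,7$ and its columns by $-4,\dots,10$.

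Let $x^*$ equal $1/2$ except at two pairs in each tile. In tile $j$, these have corners $(0,0)$ and $(0,6)$, and parameters $(\rho,\xi)=(\rho_j,\xi_j)$ and $(\rho_j,-\xi_j)$, respectively. The values of a pair are

$$
\tfrac12+\rho\big(\xi\pm\sqrt{1-\xi^2}\big)\in(0,1),
$$

with the plus sign at the lower pixel. One value exceeds $1/2$ and the other is below it. These $4S$ pixels are *clean*, that is, we set $b_\pi=x^*_\pi$ there. Let $O$ be the set of the remaining pixels.

Call a cell *flat* if it involves no clean pixel. Each cell owns the grid edges corresponding to its two differences. The edges of flat cells form a connected graph on $O$: near a pair with corner $(0,0)$, the only missing edges are those at the two clean pixels, the edge from $(1,-1)$ to $(2,-1)$, and the edge from $(-1,1)$ to $(-1,2)$.

Choose a rooted spanning tree of this graph. Label its vertices by $\pm1$ so that, for every vertex, the labels of that vertex and its descendants sum to $0$ or $\pm1$. This can be done from the leaves upward, reversing all signs in a child subtree when necessary. Since $|O|$ is even, the total sum is zero. Set $b_\pi=0$ for label $+1$ and $b_\pi=1$ for label $-1$.

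**Condition (M.2).** Let $X(t)=x^*+t\mathbf 1_O$ and $\phi(t)=\Theta(X(t))-\Theta(x^*)$. By (5.1), for small $t$ a pair contributes $\sqrt{2(t^2-2\rho\xi t+\rho^2)}$ plus a constant to the TV. Hence $\phi$ is even and analytic, and

$$
\begin{aligned}
\phi''(t)&=\frac{N-4S}2\Big(\theta''(\tfrac12+t)+\theta''(\tfrac12-t)\Big)+2\sqrt2\,\nu\sum_{j=1}^S\sum_{k\ge0}J_k(\rho_j,\xi_j)t^{2k}\\
&=(N-4S)t^{d-2}+O(t^d).
\end{aligned}
$$

This proves (M.2).

**Condition (M.1).** Let $\Sigma$ be the part of $\Theta$ consisting of the fidelity terms on $O$ and the nonflat cells. It is smooth near $x^*$. We claim that, on $O$,

$$
\nabla\Sigma(x^*)=\nu\sum_{\pi\text{ flat}}\mathcal D_\pi^*p_\pi\qquad\text{with all }\|p_\pi\|<1. \tag{5.4}
$$

We regard $p$ as a flow on the edges of flat cells. The nonflat cells of the pair with corner $(0,0)$ contribute the following nonzero entries to $\nabla\Sigma(x^*)/\nu$ on $O$:

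| pixel | $(2,0)$ | $(0,2)$ | $(1,-1)$ | $(-1,1)$ | $(0,0)$ |
|---|---|---|---|---|---|
| entry | $-1/\sqrt2$ | $1/\sqrt2$ | $-1$ | $1$ | $-\sqrt2\,\xi$ |

The two contributions at $(1,1)$ cancel. The first four entries are produced by flows along the following paths, whose turning points are listed:

- $1/\sqrt2$ along $(2,0)\to(2,2)\to(0,2)$;
- $1/2$ along $(1,-1)\to(-1,-1)\to(-1,1)$;
- $1/2$ along $(1,-1)\to(1,-2)\to(-2,-2)\to(-2,1)\to(-1,1)$.

Use translated paths for the second pair. The entries at the two corners are opposite, and are produced by a flow $\sqrt2\,\xi_j$ along $(0,0)\to(-3,0)\to(-3,6)\to(0,6)$.

These paths are edge-disjoint and use only flat cells. A cell used by a path of the first kind has just one loaded edge. Every other edge carries at most $0.45\sqrt2$. Thus each cell carries a vector of norm at most $0.9$.

The fidelity terms contribute $\pm\theta'(1/2)/\nu$ according to the labels. They are produced by a flow on the spanning tree of size at most $1/15$ per edge. Since $0.9+\sqrt2/15<1$, (5.4) follows.

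At a clean pixel, the partial derivative of $\Sigma$ has modulus at most $(2+\sqrt2)\nu<\theta'(0)$. Let $P$ be the orthogonal projection onto the line $X(\mathbb R)$, and put $e=x-Px$. As $x\to x^*$, (5.4) yields

$$
\begin{aligned}
\Theta(x)-\Theta(Px)\ge{}&\nu\sum_{\pi\text{ flat}}(1-\|p_\pi\|)\|\mathcal D_\pi e\|\\
&+\big(\theta'(0)-(2+\sqrt2)\nu\big)\sum_{\pi\notin O}|e_\pi|-o(\|e\|).
\end{aligned}
$$

By connectedness, the two sums together define a norm on the space of images with zero mean on $O$. This space contains $e$, so (M.1) holds. ∎

**Remark 5.5.** **(a)** The deblurring tests in [12] use $\theta_4$ with $\varepsilon=90$ and $\nu\in[0.12,0.4]$. Here $\theta'(0)>90$ and $\theta'(1/2)<10^{-17}$, so Theorem 5.4 applies. With these parameters, no $a>0$ gives an error bound $O(k^{-a})$ for all denoising instances and starting points. Likewise, no $a>1$ gives an objective gap $O(k^{-a})$. This holds even if the implied constant may depend on the instance and the run.

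**(b)** The instances are specially constructed, and in Theorem 5.4 more than $99\%$ of the pixels are corrupted. We make no assertion about typical data or about the particular initialization $x^0=b$.

## 6. Conclusion

For the fidelities in $\mathscr L_0$, which include four of the five nonconvex entries of Table 1 when $q=1/2$, the worst KL exponent of (1.1) at isolated stationary points approaches $1$ exponentially fast in the number of pixels, and no faster. Under the conditions of Theorem 5.4, exponents arbitrarily close to $1$ already occur in denoising. On both families of instances, the iPMM attains its sublinear bound from an open set of starting points. Our arguments do not decide whether the exponential lower bound also holds for $\theta_4$, for a fixed convolution kernel, or for $\mathcal A=\mathcal I$.
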